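# The Memory Cost of Parameter Setting: A Trichotomy for Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick ([1], NB) analyze two extreme learners for a finite parameter space: one remembers nothing, and the other remembers every example. They ask how learning scales with the number n of parameters, whether distribution-free bounds are possible, and what it should mean for a space to be smooth. We study these questions for spaces in which a grammar parses a sentence when some hidden structure satisfies local constraints. The constraints come from a fixed finite set Γ, which includes those that fix a single value. Examples are positive and are drawn independently from an unknown distribution. We count memory and examples, but not computation.

Every such Γ falls into exactly one of three cases. (1) If Γ has bounded width, then at constant accuracy Θ(n) bits of memory are necessary and sufficient, and O(n³) examples are enough. (2) If Γ has a weak near-unanimity polymorphism but not bounded width, then O(n³ log n) bits and polynomially many examples suffice, while o(n²) bits force exponentially many examples. (3) Otherwise, with sentences of unrestricted length, either the memory or the number of examples must be exponential.

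Thus the boundary of the constraint satisfaction dichotomy theorem is also the boundary of learning with polynomial memory, and here no complexity assumption is needed. The main step, which builds on a structure theorem of Zhuk, replaces arbitrarily ambiguous sentences by short summaries that still share a grammar.

## 1 Introduction: Between Triggering and Batch Learning

The Triggering Learning Algorithm (TLA) of Gibson and Wexler [2] stores only its current grammar. NB model it as a Markov chain and compare it with a batch learner, which stores all its data. Their calculations concern three parameters. They leave open what happens with many parameters, and suggest that the answer depends on an unformalized "smoothness" in the relation between parameters and sentences.

The difficulty is ambiguity. A sentence tells the learner only that the target lies in some set of grammars. A batch learner needs just O(n) examples at constant accuracy, but the set of grammars that survive those examples may take exponentially many bits to describe. We determine when a learner can avoid this cost without needing exponentially many examples instead.

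### 1.1 The model

Let D be a finite set of at least two parameter values. A *grammar* is an array h ∈ Dⁿ. Let Γ be a finite set of relations on D that contains the unary relation {a} for each a ∈ D. We identify a *sentence* with the condition under which it can be parsed:

σ(x₁,…,xₙ) = ∃y₁…∃y_k (C₁ ∧ … ∧ C_ℓ).

Each C_j applies equality, or a relation of Γ, to some of the variables. The y's stand for hidden structure, and ℓ is the *length* of the sentence. The *parse set* of σ is the set of grammars satisfying it. The language L(h) is the set of sentences that h parses.

A learner with s bits and m examples reads m sentences, once each, and keeps s bits between them. Its next state may be any function, possibly random, of its state, the current sentence and the step number. Its final state determines a grammar.

The sentences are drawn independently from an unknown distribution on L(t), where t is the target. The learner has *accuracy* ε if, for every t and every such distribution, with probability at least 2/3 it outputs a grammar that fails on a fresh sentence with probability at most ε. We assume n ≥ 2 and 0 < ε ≤ 1/4. Implied constants depend only on Γ.

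### 1.2 Smoothness and the main theorem

A *polymorphism* of Γ is an operation w: Dᵏ → D that preserves each relation of Γ when applied coordinatewise. A nonempty subset of Dⁿ is a parse set exactly when all polymorphisms preserve it (see [3, Theorem 2.8]). So a polymorphism blends k grammars, one parameter at a time, into a grammar that parses every sentence common to all k. The available blends give us our notion of smoothness.

A *weak near-unanimity* operation (WNU) has arity at least 3 and satisfies

w(x,…,x) = x and w(y,x,…,x) = w(x,y,x,…,x) = … = w(x,…,x,y).

We say that Γ has *bounded width* if it has WNU polymorphisms f and g, of arities 3 and 4, with f(y,x,x) = g(y,x,x,x). This is equivalent to the usual definition [3, Theorem 3.7].

**Theorem 1** *Exactly one of the following holds for Γ as above.*

1. *Γ has bounded width. Then accuracy ε is attainable with O(n + log(1/ε)) bits and O(n³/ε) examples. Accuracy 1/4 requires Ω(n) bits.*
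2. *Γ has a WNU polymorphism but not bounded width. Then accuracy ε is attainable with O(n³ log(n/ε)) bits and (n/ε)^{O(1)} examples. Accuracy 1/4 requires Ω(n²) bits or 2^{Ω(n)} examples.*
3. *Γ has no WNU polymorphism. Then accuracy 1/4 with s bits and m examples requires s·m² ≥ 2ⁿ/6.*

The upper bounds do not depend on sentence length. The lower bound in case 2 uses sentences of length O(n). The bound in case 3 uses exponentially long sentences, but Section 4 also gives a version for polynomial lengths.

*Example.* For binary parameters, Schaefer's classification [4] identifies the three cases. Horn, dual Horn and two-literal clauses belong to case 1. The remaining systems of parity equations belong to case 2, and everything else belongs to case 3.

With more values the cases are much richer. Take D = {0,1}², with Horn clauses on the first bits and parity equations on the second. This system is in case 2. It has doubly exponentially many parse sets, so even one sentence cannot in general be stored. Here the two bits can be learned separately, but in a general system such layers need not separate.

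### 1.3 Earlier work

Bulatov [5] and Zhuk [6] proved that constraint satisfaction over Γ is solvable in polynomial time if Γ has a WNU polymorphism. Otherwise it is NP-complete. Their algorithms have the whole instance available, whereas our learner sees each sentence once. Polynomial memory was already available for systems with *few subpowers* [8, 9], where every parse set has a small generating set. That class excludes even Horn clauses.

Our main contribution is the upper bound for all WNU systems, in Sections 2 and 3. It uses Zhuk's theorem on crucial instances [6, 7], the forks of Bulatov and Dalmau [8], and the merge-and-reduce scheme that goes back to Bentley and Saxe [10]. Zhuk also exploits the parallelogram property to handle explicitly listed relations of unbounded arity [11].

General results on bounded memory learning relate it to statistical queries [12, 13]. They do not locate the boundary found here, since parity is hard for statistical queries but needs only quadratic memory. Bounded memory has also been studied for language generation in the limit [14]. Our lower bounds apply the time–space theorems of [15, 16, 17] and an information argument in the style of Shamir [18].

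The learner for case 1 follows Papadimitriou's random walk for two-literal clauses [19], which was extended to connected row convex constraints in [20]. Its rounding lemma is a form of Brady's theorem on vague solutions [21, Section 3.15.1].

## 2 Derivation of Short Summaries for Ambiguous Sentences

In this section and the next, w is a WNU polymorphism. As in [6], we choose it to satisfy w(x,…,x,w(x,…,x,y)) = w(x,…,x,y), which is always possible [22].

Call a set of tuples *closed* if w preserves it, and write ⟨W⟩ for the least closed set containing W. Parse sets and singletons are closed. Intersections, products and projections of closed sets are closed, as are compositions of closed binary relations. We write pr_J for projection onto the coordinates J.

### 2.1 Zhuk's theorem

An *instance* has variables i, with closed domains A_i ⊆ D, and constraints. Each constraint is a closed subset of the product of the domains of its variables. A variable of a constraint is *dummy* if membership does not depend on it.

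A *walk* is a sequence i₀, C₁, i₁, …, C_k, i_k in which the constraint C_l involves the variables i_{l−1} and i_l. It *carries* a₀ to a_k if there are intermediate values such that each pair (a_{l−1}, a_l) lies in the corresponding binary projection of C_l. An instance is

- *cycle-consistent* if each constraint projects onto the domain of each of its variables, and every walk from a variable to itself carries each of its values to itself;
- *connected* if any two variables are joined by a walk;
- *linked* if any value of a variable is carried to any other value of that variable by some walk;
- *irreducible* if, in every connected but not linked instance formed from projections of its constraints, every value of every variable extends to a solution;
- *crucial* if it has no solution and no constraint has a dummy variable, but replacing any one constraint by all the strictly weaker closed constraints on subsets of its variables gives a solvable instance.

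A set of tuples has the *parallelogram property* if, for every division of the coordinates into two parts, it contains (α′,β′) whenever it contains (α,β), (α,β′) and (α′,β).

**Theorem 2 (Zhuk [6, 7])** *In a cycle-consistent, irreducible, crucial instance, every constraint has the parallelogram property.*

Zhuk proves this, as part of his main induction, for instances that are crucial within suitable reductions of the domains. We need only the case in which the domains are not reduced.

### 2.2 Frames

Let I be a nonempty set of at most n coordinates. A *network* on I consists of nonempty closed sets A_i ⊆ D and closed relations P_ij ⊆ A_i × A_j. We require that P_ii is equality on A_i, that P_ji is the inverse of P_ij, and that

P_ik ⊆ P_ij ∘ P_jk for all i, j, k ∈ I. (1)

The *box* of the network is A = ∏A_i. For b ∈ A_i put

P_ij(b) = {c : (b,c) ∈ P_ij} and J(i,b) = {j ∈ I : P_ij(b) ≠ A_j}.

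Thus J(i,b) lists the parameters whose range shrinks when parameter i is set to b.

A *frame* is a network with two further pieces of data for each i such that |A_i| ≥ 2:

- a set B_i with ⟨B_i⟩ = A_i;
- for each b ∈ B_i, a tuple z^{i,b} in the product of the sets P_ij(b) over j ∈ J(i,b).

Note that i ∈ J(i,b), and that z^{i,b} has the value b at i. A frame takes O(n²) bits.

A closed set Q ⊆ A *fits* the frame if

(F1) P_ij ⊆ {(α_i, α_j) : α ∈ Q} for all i and j, and

(F2) z^{i,b} ∈ pr_{J(i,b)} Q for every tuple z^{i,b} of the frame.

Any closed subset of A that contains a fitting set also fits. Let Par(Q) be the least closed subset of A that contains Q and has the parallelogram property. It exists because A has the property and intersections preserve it. For z ∈ A, define

𝓕(z) = {Q : Q fits the frame and z ∈ Par(Q)}.

**Lemma 1** *For every frame and every z ∈ A, the members of 𝓕(z) have a common point.*

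*Proof.* Suppose they do not. The finite family 𝓕(z) is upward closed among the closed subsets of A. Choose a minimal upward closed subfamily 𝓖 with empty intersection. Form an instance Θ, with domains A_i, whose constraints are the minimal members of 𝓖 with their dummy variables removed. We check the hypotheses of Theorem 2.

*Θ is crucial.* It has no solution. If Q is a minimal member of 𝓖, then 𝓖 ∖ {Q} is upward closed, so it has a common point. That family contains the other minimal members and every closed proper superset of Q in A. Its common point therefore solves the instance in which Q is replaced by all weaker constraints.

*Θ is cycle-consistent.* By (F1), the constraints project onto the domains, and their binary projections contain the relations P_ij. Applying (1) repeatedly gives the following fact, both for Θ and for any instance formed from projections of its constraints:

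every walk from i to j carries b to c whenever (b,c) ∈ P_ij. (2)

The case i = j is cycle-consistency.

*Θ is irreducible.* Let Θ′ be a connected, unlinked instance formed from projections, and let J be its set of variables. Call pairs (i,b) and (j,c) equivalent if a walk of Θ′ carries b to c. Since Θ′ is connected and its constraints project onto the domains, every class contains a value of every variable in J. Since Θ′ is not linked, there are at least two classes. Hence no class contains all of any A_j with j ∈ J, and each such A_j has at least two elements.

Fix i ∈ J and b ∈ B_i. For each j ∈ J, fact (2) places P_ij(b) inside the class of (i,b). So P_ij(b) ≠ A_j, which means that J ⊆ J(i,b). By (F2), the restriction of z^{i,b} to J solves Θ′. The values of i that extend to solutions thus include B_i. They form a closed set, so they include all of A_i.

By Theorem 2, every constraint of Θ has the parallelogram property. Restoring dummy variables preserves that property. Hence every minimal member Q of 𝓖 satisfies Q = Par(Q), and so contains z. Then z belongs to every member of 𝓖, a contradiction. ∎

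### 2.3 Summaries

Number the coordinates of I as 1, 2, …. A *fork* of Q is a triple (k,a,a′) such that two tuples of Q agree before coordinate k and have the values a and a′ at k.

A *summary* of a fitting set Q is a subset W ⊆ Q formed by choosing

- one tuple witnessing each pair in (F1),
- one tuple witnessing each condition in (F2), and
- two tuples witnessing each fork of Q.

It has O(n²) tuples, so it takes O(n³) bits. The set ⟨W⟩ fits the frame, lies inside Q, and has the same forks as Q.

Passing from Q to ⟨W⟩ may discard the target. The next theorem says that a single substitute survives in all the summaries at once.

**Theorem 3** *For every frame and every t ∈ A there is a point t\* ∈ A with the following property. If Q fits the frame, t ∈ Q, and W is a summary of Q, then t\* ∈ ⟨W⟩.*

*Proof.* Among the points z with 𝓕(z) ⊇ 𝓕(t), choose one for which 𝓕(z) is maximal. By Lemma 1, the members of 𝓕(z) have a common point t\*. This gives 𝓕(z) ⊆ 𝓕(t\*), and maximality gives equality. We obtain two facts:

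(i) every fitting set that contains t contains t\*;

(ii) if S fits and t\* ∈ Par(S), then t\* ∈ S.

Let Q and W be as in the statement. By (i), t\* ∈ Q. We show by induction on k that some tuple of ⟨W⟩ agrees with t\* on the first k coordinates. The case k = 0 holds because W is nonempty.

Suppose that β ∈ ⟨W⟩ agrees with t\* before coordinate k. Both tuples lie in Q, so (k, β_k, t\*_k) is a fork of Q. Hence W contains two tuples with a common prefix γ of length k−1, followed by β_k and by t\*_k respectively.

Let S be the set of tuples in A whose first k coordinates extend to a member of ⟨W⟩. This set is closed and contains ⟨W⟩, so it fits. It contains the three tuples

(γ, β_k, t\*_{>k}), (γ, t\*_k, t\*_{>k}), (t\*_{<k}, β_k, t\*_{>k}).

Dividing the coordinates into k and the rest, we see that t\* ∈ Par(S). By (ii), t\* ∈ S, which completes the induction. ∎

## 3 A Learner with Nearly Cubic Memory

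To use Theorem 3, the learner must find a frame that most sentences fit. The tuples z^{i,b} solve smaller learning problems, in which every parameter has lost a value, so they can be found recursively. The learner then merges summaries in pairs, finding a new frame for each level of merging.

A *source* on a box A is a stream of independent, identically distributed closed subsets of A, called its items. Its *degree* is the largest size of a factor of A. It is *consistent* if one point lies in every item it can produce. The parse sets of the examples form a consistent source on Dⁿ.

### 3.1 The procedures

Fix a confidence parameter δ, to be chosen below. We define two mutually recursive procedures. Each takes a source 𝒮 and a tolerance η.

**FRAME(𝒮, η).** Begin with P_ij = A_i × A_j for i ≠ j, and with P_ii equal to equality on A_i. Always keep P_ji inverse to P_ij. Repeat the following round.

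- [Propagate] Step 1. Replace P_ik by P_ik ∩ (P_ij ∘ P_jk) until (1) holds. Set A_i = {a : (a,a) ∈ P_ii}. If some A_i is empty, fail.
- [Probe] Step 2. For each i with |A_i| ≥ 2 and each b ∈ A_i, form the source with items pr_{J(i,b)}(Q ∩ ∏_j P_ij(b)), where Q is drawn from 𝒮. Run SOLVE on it with tolerance η/(2n|D|). Let B_i be the set of b for which this call returns a point, and call that point z^{i,b}. If ⟨B_i⟩ ≠ A_i for some such i, restrict P_ii to ⟨B_i⟩ and begin a new round.
- [Test] Step 3. Draw ⌈(2/η) ln(1/δ)⌉ items. If Q ∩ A violates (F1) for one of them, intersect each P_ij with the corresponding projection of Q ∩ A and begin a new round. Otherwise return the frame.

**SOLVE(𝒮, η).** Let L be least such that 2^L ≥ (n ln|D| + ln(1/δ))/η. Put 𝒮₀ = 𝒮.

- [Merge] Step 1. For l = 0, …, L−1, run FRAME(𝒮_l, δ2^{−L−1}), and fail if it fails. On the box A of the resulting frame, define a source 𝒮_{l+1} as follows. Draw two items of 𝒮_l. Replace each item Q by ⟨W⟩, where W is a fixed choice of summary of Q ∩ A, if Q ∩ A fits. Replace it by A if it does not fit. The intersection of the two results is an item of 𝒮_{l+1}.
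- [Choose] Step 2. Draw one item of 𝒮_L. Return one of its points, or fail if it is empty.

Every draw uses fresh examples. So, given the frames already constructed, each derived stream is again a source.

The sources in the Probe step have smaller degree than 𝒮, because P_ij(b) is a proper subset of A_j for every j ∈ J(i,b). At degree 1 there is nothing to probe. Therefore at most |D| calls to SOLVE are active at once.

The learner runs SOLVE, with tolerance ε, on the parse sets of its examples.

### 3.2 Analysis

**Lemma 2** *On a consistent source, neither procedure fails. The box returned by FRAME contains every point that is common to all the items.*

*Proof.* We use induction on the degree, treating FRAME first. Let t lie in every item. We claim that (t_i, t_j) ∈ P_ij throughout. Steps 1 and 3 clearly preserve this. In Step 2, the source formed for b = t_i is consistent, since its items contain the restriction of t. By induction that call returns a point, so t_i ∈ B_i. This proves the claim, and with it the assertions about FRAME.

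For SOLVE, suppose that t is common to the items of 𝒮_l. Then the frame for 𝒮_l is found, and its box contains t. The point t\* of Theorem 3 lies in every item of 𝒮_{l+1}. So all the sources 𝒮_l are consistent, and the last item drawn is nonempty. ∎

**Theorem 4** *If Γ has a WNU polymorphism, then for suitable δ this learner has accuracy ε. It uses O(n³ log(n/ε)) bits and (n/ε)^{O(1)} examples.*

*Proof.* Take δ = (ε/n)^C, with C a large constant.

*Number of calls.* From one call to SOLVE to a call nested in it, the tolerance decreases by a factor of at most O(n(n + log(1/δ))/δ). Since the depth is at most |D|, every tolerance is at least (ε/n)^{O(C)}. Every L is then at most some L\* = O(C log(n/ε)).

Each unsuccessful round of FRAME removes a pair from some P_ij, so there are O(n²) rounds. Each round makes O(n) calls. The total number of calls and rounds is therefore O((n³L\*)^{|D|}). For C large, this is at most 1/(6δ).

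*Accuracy.* Call a returned point *good* if it lies outside a random item with probability at most η. Call a returned frame *good* if Q ∩ A fails to fit it with probability at most η. We bound the chance that a given result is the first that is not good.

In a round of FRAME, if the points z^{i,b} are good, then (F2) fails with probability at most η/2. If (F1) fails with probability greater than η/2, then Step 3 returns the frame with probability at most δ.

In SOLVE, suppose that the frames are good. The final draw uses fewer than 2^{L+1} items of 𝒮₀, …, 𝒮_{L−1}. With probability at least 1−δ, all of them fit. In that case the returned point lies in all 2^L items drawn from 𝒮, because the closure of a summary lies inside the set it summarizes. The probability that some point which is not good lies in all these items is at most |D|ⁿ exp(−η2^L) ≤ δ.

Each call or round thus contributes at most 2δ. With probability at least 2/3, every result is good. By Lemma 2 the outermost call does return a grammar, so the learner has accuracy ε.

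*Examples.* One item of any derived source costs at most 2^{|D|L\*} examples. This quantity, the number of rounds and the number of draws per round are all polynomial in n/ε.

*Memory.* Each active call to SOLVE holds at most L\* frames. At each level it also holds at most one summary that is waiting for its partner. When a sentence arrives, its parse set is passed through the projections and merges within a single update, and is then discarded. The memory used is O(|D|L\*n³) bits, including the counters. ∎

## 4 Lower Bounds for Arbitrary Learners

We now prove the lower bounds of Theorem 1. They hold even if the learner knows how the distribution depends on the target.

**Case 1.** Restrict the targets to two values per parameter. Present the sentence x_i = t_i, with i uniform. One grammar has error at most 1/4 for at most 2^{0.82n} of these 2ⁿ targets. There are at most 2^s possible outputs, so s = Ω(n).

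**Case 2.** Since Γ does not have bounded width, there are a set U ⊆ D, a nontrivial abelian group G and a surjection π: U → G with the following property [3, Theorems 3.7 and 3.8]. The preimage under π of any equation ax + by + cz = d, with integer coefficients and d ∈ G, is a parse set. Using hidden variables for partial sums, we can express an equation in n variables by a sentence of length O(n).

Choose g ∈ G of prime order p. Given u ∈ Z_pⁿ, choose a target with π(t_i) = u_i g. For uniform a ∈ Z_p^{n−1}, put b = u_n + Σ_{i<n} a_i u_i. Present a sentence stating that

pπ(x_i) = 0 for all i, and π(x_n) + Σ_{i<n} a_i π(x_i) = bg.

A grammar h fails with probability at least 1/2 unless h ∈ Uⁿ and π(h) = π(t). So a learner of accuracy 1/4 recovers an affine function over Z_p from its values at uniform random points. This requires Ω(n²) bits or 2^{Ω(n)} examples, by Raz [15] for p = 2 and by Beame, Oveis Gharan and Yang [16] for every fixed prime.

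**Case 3.** If there is no WNU polymorphism, there are a set U ⊆ D and a surjection π: U → {0,1} such that every polymorphism preserves U and induces a projection on {0,1} (see [22, 23]). Hence the preimage of every E ⊆ {0,1}ⁿ is a parse set. Fix a sentence for each E.

Given u ∈ {0,1}ⁿ, choose a target t with π(t) = u. Present the sentence for a uniformly random set E containing u. A grammar of error at most 1/4 must map to u under π.

For comparison, consider a null experiment in which E is uniform among all subsets. Fix a step and a current state. Let K₀ be the law of the next state M in the null experiment, and let K_u be its law given u ∈ E. Let I_u be the mutual information, in nats, between M and the indicator of u ∈ E in the null experiment. Pinsker's inequality gives

I_u ≥ ½ KL(K_u ‖ K₀) ≥ TV(K_u, K₀)².

The indicators are independent, so Σ_u I_u ≤ H(M) ≤ s. The average of TV(K_u, K₀) over u is therefore at most √(s/2ⁿ).

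Couple the run for u with the null run, step by step. They separate with probability at most the sum of these distances, in expectation along the null run. Averaged over u, this is at most m√(s/2ⁿ). The null run outputs a uniformly chosen u with probability at most 2^{−n}. Thus

2/3 ≤ 2^{−n} + m√(s/2ⁿ),

and s·m² ≥ 2ⁿ/6 follows. ∎

*Remark.* In case 3, every Boolean gate is expressed by a formula of constant length. An equation of fixed degree d over Z₂ is therefore expressed by a sentence of length O(nᵈ). Garg, Raz and Tal [17] show that recovering a point from random such equations requires Ω(n^{d+1}) bits or 2^{Ω(n)} examples. So no single polynomial bound on memory serves all polynomial sentence lengths, in contrast with Theorem 4.

The same boundary appears in a question that does not mention learning.

**Corollary 1** *Two parties each hold a sentence, of any length. Deciding whether some grammar parses both has randomized communication complexity n^{O(1)} if Γ has a WNU polymorphism, and Ω(2ⁿ) otherwise.*

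*Proof.* In the first case, the parties run the learner of Theorem 4 with ε = 1/4 on the uniform distribution over their two sentences. They pass its state back and forth, and accept if it returns a grammar that parses both. Its resource bounds hold whether or not the source is consistent. In the second case, the problem contains set disjointness on 2ⁿ points, which requires Ω(2ⁿ) bits [24]. ∎

## 5 A Variant of Triggering for Bounded Width

It remains to prove the upper bound in case 1. Like the TLA, the learner acts only on errors and changes one parameter at a time. Unlike the TLA, it uses the parse set of the sentence, is not greedy, and keeps a constant number of bits per parameter. In this section, *closed* means preserved by the operations f and g of Section 1.2.

### 5.1 States and their values

A positive weighting of a nonempty finite set is *generic* if all its subsets have different weights. A *state* q consists of a nonempty set A ⊆ D and an ordering of its subsets induced by a generic weighting. There are finitely many states, independently of n. A distribution μ that is generic on its support determines a state [μ].

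**Lemma 3** *There is a map val from states to D with the following property. If λ is a distribution on a closed set R ⊆ Dⁿ whose marginals λ_i are generic, then (val[λ₁], …, val[λₙ]) ∈ R.*

*Proof.* We follow Brady's Ramsey argument [21], using a result of Barto and Kozik [3, Section 5].

Consider a binary instance with at most one constraint per pair of variables, each constraint projecting onto the nonempty domains of its variables. The constraints need not be closed. Write B+p for the set of values to which a walk p carries members of B, and −p for the reversed walk. The instance is *weak Prague* if, for all walks p and p′ from a variable to itself and all subsets B of its domain,

- B+p = B implies B−p = B, and
- B+p+p′ = B implies B+p = B.

Barto and Kozik show that, given operations such as f and g, a weak Prague instance has a solution once its constraints are replaced by their closures.

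We work over Dⁿ and identify D with the diagonal. A *ranked set* is a nonempty subset of Dⁿ with an injection ρ from its nonempty subsets to {1,…,M}. Take a variable for each ranked subset of D.

Now consider any ranked set Y and ranked subsets X₁, …, Xₙ of D such that X_i = pr_i Y and, for all nonempty B ⊆ Y,

ρ(B) ≤ ρ(pr_i B), with equality exactly when B is the full preimage of pr_i B. (3)

For each such choice, add a variable with domain Y. Join it by the graph of pr_i to a fresh copy of X_i, and join that copy to X_i by equality.

A step of a walk never lowers the rank of a set. If a step preserves the rank, then the reverse step undoes it. Since ranks are injective, both weak Prague conditions follow. Fix a solution of the closed instance, giving arbitrary values in D to unconstrained variables.

Color each subset T of {1,…,M} of size 2^{|D|} by a map from states to D. This map sends q to the value of the variable that ranks its subsets in the order q, using the least elements of T. For M large, Ramsey's theorem gives a large homogeneous set. Discard its top 2^{|D|} elements, leaving a set H with at least 2^{|D|ⁿ} elements. The value of a ranked subset of D with ranks in H now depends only on its state. This defines val.

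Given λ, perturb it to be generic on its support Y without changing the states of its marginals. Rank the subsets of Y by weight, using H. Rank the subsets of pr_i Y by the ranks of their preimages. Then (3) holds. The solution gives Y a value in the closure of Y, and hence in R. Its coordinates are the values val[λ_i]. ∎

The weightings that induce a state q on A form an open polyhedral cone. Each facet has an inward normal c ∈ {−1,0,1}^A. Call c a *wall* if it is not a unit vector. Across a wall lies another state q^c on the same set A. The two states differ only in the signs of the linear forms ±c.

**Lemma 4** *Let q_i be a state on A_i for each i. Let R be closed, and suppose that R′ = R ∩ ∏A_i projects onto every A_i. If (val q_i)_i ∉ R, then there is a distribution on pairs (i,c), with c a wall of q_i, such that E[c(α_i)] ≤ 0 for every α ∈ R′.*

*Proof.* Otherwise the minimax theorem gives a distribution λ on R′ with c·λ_i > 0 for all such pairs. (If there are no pairs, any λ will do.) Mix in a little of the uniform distribution on R′. The inequalities persist, and each λ_i becomes positive on A_i. Then [λ_i] = q_i for all i, contradicting Lemma 3. ∎

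### 5.2 The walk and its convergence time

The learner keeps a state q_i on a set A_i for each parameter, and conjectures the grammar (val q_i)_i. Initially A_i = D. Whenever A_i shrinks, q_i becomes a fixed state on the new set.

If the conjecture fails on a sentence with parse set R, and R′ = R ∩ ∏A_i is nonempty, the learner proceeds as follows.

- [Trim] Step 1. If pr_i R′ ≠ A_i for some i, shrink one such A_i to pr_i R′ and wait for the next sentence.
- [Cross or delete] Step 2. Otherwise draw (i,c) as in Lemma 4. With probability 1−γ, replace q_i by q_i^c. With probability γ, shrink A_i to {a ∈ A_i : c(a) = 0}, provided this set is nonempty.

Here γ = 1/(12N²), where N = 2Kn(|D|+1) and K = 3^{|D|}. Call the learner *sound* while t_i ∈ A_i for all i.

**Theorem 5** *On examples from L(t), the learner remains sound forever with probability at least 5/6. Its expected number of errors while sound is O(n³).*

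*Proof.* Let v_q be the sum of all c ∈ {−1,0,1}^A that are positive on the cone of q. Its entries have absolute value at most K, and v_{q^c} = v_q − 2c. While the learner is sound, put Φ = Σ_i v_{q_i}(t_i).

We have |Φ| ≤ Kn. There are at most n|D| shrinkings, and each sound one changes Φ by at most 2K. So the total change X in Φ due to crossings satisfies |X| ≤ N. We freeze X if soundness is lost, and count only steps that begin in a sound state.

Call a draw (i,c) *live* if c(t_i) ≠ 0, and *idle* otherwise. Since t ∈ R′, Lemma 4 shows that X has nonnegative drift. A live crossing changes X by ±2. Hence in each step (X+N)² grows, in expectation, by at least four times the probability of a live crossing. As (X+N)² ≤ 4N², the expected number of live crossings is at most N². The expected number of live draws is then at most 2N².

Only a deletion on a live draw can end soundness. The probability that this ever happens is at most 2γN² = 1/6.

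An idle draw causes a sound shrinking with probability γ, so the expected number of idle draws is at most n|D|/γ. Every error is a trimming, a live draw or an idle draw. The expected total is O(n³). ∎

Now take m = C′n³/ε, with C′ large, and output the conjecture held just before a uniformly chosen one of the m examples. The probability that this conjecture is sound but has error above ε is at most O(n³)/(εm) ≤ 1/6. So the learner has accuracy ε. The states take O(n) bits and the stopping time takes O(log m) bits. This completes the proof of Theorem 1. ∎

## 6 Conclusion, Open Questions, and Future Directions

For the spaces studied here, NB's smoothness has two precise grades. Bounded width is exactly what allows learning from polynomially many examples with a constant amount of memory per parameter. A WNU blend is exactly what allows it with polynomial memory, however long and ambiguous the sentences are. The learner then need not retain the target among its candidates. By Theorem 3, it can keep exchanging the target for a substitute that parses almost all the same data.

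Several questions remain. First, we have not determined the exponent in case 2, which lies between 2 and 3. For binary parameters it is 2, by Gaussian elimination. The extra factor of n comes from the witnesses for (F1), and we do not know whether it can be removed.

Second, our learners may spend exponential time on a sentence. Parsing takes polynomial time in cases 1 and 2 [5, 6], so it is natural to ask for efficient updates within the same memory.

Finally, a linguistic theory uses only some of the sentences that its constraints can express. The upper bounds apply to any such selection, but a particular selection may escape the lower bounds. Which selections do so, and what happens when the data are noisy, are left open.

## References

[1] P. Niyogi and R. C. Berwick. Formalizing triggers: a learning model for finite spaces. MIT AI Memo 1449, 1993.

[2] E. Gibson and K. Wexler. Triggers. *Linguistic Inquiry* 25, 1994.

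[3] L. Barto and M. Kozik. Robustly solvable constraint satisfaction problems. *SIAM J. Comput.* 45, 2016. arXiv:1512.01157.

[4] T. J. Schaefer. The complexity of satisfiability problems. STOC, 1978.

[5] A. Bulatov. A dichotomy theorem for nonuniform CSPs. FOCS, 2017.

[6] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.

[7] D. Zhuk. A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations. arXiv:2404.01080.

[8] A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.* 36, 2006.

[9] P. Idziak, P. Marković, R. McKenzie, M. Valeriote and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.* 39, 2010.

[10] J. L. Bentley and J. B. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.

[11] D. Zhuk. A modification of the CSP algorithm for infinite languages. arXiv:1803.07465.

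[12] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. COLT, 2016.

[13] A. Gonen, S. Lovett and M. Moshkovitz. Towards a combinatorial characterization of bounded memory learning. arXiv:2002.03123.

[14] J. Kleinberg, A. Mehrotra, A. Saberi and G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324.

[15] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[16] P. Beame, S. Oveis Gharan and X. Yang. Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. COLT, 2018.

[17] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.

[18] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.

[19] C. H. Papadimitriou. On selecting a satisfying truth assignment. FOCS, 1991.

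[20] T. K. S. Kumar, D. T. Nguyen, W. Yeoh and S. Koenig. A simple polynomial-time randomized distributed algorithm for connected row convex constraints. AAAI, 2014.

[21] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[22] M. Maróti and R. McKenzie. Existence theorems for weakly symmetric operations. *Algebra Universalis* 59, 2008.

[23] D. Zhuk. Strong subalgebras and the constraint satisfaction problem. *J. Mult.-Valued Logic Soft Comput.* 36, 2021.

[24] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.
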